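# Exact posterior convergence rates of coarsened Dirichlet process mixture models for compositional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what is lost when the Dirichlet densities in a random Bernstein polynomial of order $k$ on the simplex are averaged over cubes of side $m\asymp k^\gamma$, where $m\ge3$ and $0\le\gamma\le1/2$. For positive Hölder densities, and under standard conditions on the prior, the posterior distribution is rate-optimal, up to logarithms, as far as regularity $3-4\gamma$. For smoother densities that lie outside the model and have a nonzero derivative across a coordinate face, the rate stops improving. We find it exactly, including its logarithmic factor. We also construct a graded grouping that removes the barrier.

*Keywords:* Simplex, Bernstein polynomials, Saturation, Posterior lower bounds.

## 1 Introduction

Random Bernstein polynomials (Petrone, 1999) are mixtures whose components are fixed once the order is chosen, so that only weights have to be learned. Barrientos et al. (2015) developed them on the simplex $\Delta_d=\{y\in[0,1]^d:\sum_{i=1}^d y_i\le1\}$. For an order $k$, put

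$$T_k=\Big\{t\in\mathbb N_0^d:\sum_{i=1}^d t_i\le k-1\Big\},\qquad t_0=k-1-\sum_{i=1}^d t_i,\qquad y_0=1-\sum_{i=1}^d y_i .$$

Let $D_t$ be the Dirichlet density with parameters $(t_1+1,\dots,t_d+1,t_0+1)$ if $t\in T_k$, and the uniform density $d!$ otherwise. Given disjoint groups of indices $I$ that cover $T_k$, each meeting $T_k$, define

$$b_{k,G}=\sum_I G(A_I)\,g_I,\qquad g_I=\frac1{|I|}\sum_{t\in I}D_t,\qquad A_I=\bigcup_{t\in I}\prod_{i=1}^d\Big(\frac{t_i}k,\frac{t_i+1}k\Big],\tag{1}$$

where $G$ is a probability measure on $\Delta_d^0=\{y\in\Delta_d:y_1,\dots,y_d>0\}$. Singleton groups give the original model, and larger groups give a *coarsened* one.

Coarsening was introduced by Kruijer & Van der Vaart (2008) to improve on the rate obtained by Ghosal (2001). Barrientos et al. (2017) carried it to the simplex, with cubes of side $\sqrt k$ as groups. For a positive density of Hölder regularity $\alpha\le1$, they bounded the posterior rate by $(\log n)^{(4\alpha+d)/(4\alpha+2d)}n^{-\alpha/(2\alpha+d)}$. These upper bounds do not say what happens for $\alpha>1$. Nor does the bias of the natural weights, since other weights may do much better. That is how polynomials with positive coefficients (Lorentz, 1963) and a different family of beta mixtures (Rousseau, 2010) exploit every regularity.

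We ask how much regularity a coarsened mixture can exploit, as a function of the size of its groups. For cubes of side $m\asymp k^\gamma$, with $m\ge3$ and $0\le\gamma\le1/2$, the answer is $3-4\gamma$. Under the prior conditions of Section 2, the model of Barrientos et al. (2017) has Hellinger rate exactly $(\log n/n)^{1/(2+d)}$ at *every* positive density of regularity greater than one that is not itself in the model. Even cubes of side three impose a barrier, at regularity three. On the other hand, suitable groups that shrink towards the faces give the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ at positive densities of any regularity $\alpha$.

The main new ingredients are test functions that annihilate every coarsened mixture, whatever its weights. We combine them with the moment matching of Ghosal & Van der Vaart (2001), the stick-breaking sieve of Shen et al. (2013), and the prior mass approach to lower bounds of Castillo (2008). The scale $\sqrt{k\log k}$, and univariate coefficient bounds related to our Lemma 1, appear in the work of Vinayak et al. (2019) on binomial mixtures.

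## 2 The coarsened mixture models and their properties

Let $B_t(y)$ be the probability of $t$ under the multinomial distribution with parameters $k-1$ and $y$. Then $D_t=\kappa B_t$ for $t\in T_k$, where $\kappa=k(k+1)\cdots(k+d-1)=d!\,|T_k|$. For an array $v$, write $\mathcal Bv=\sum_{t\in T_k}v_tB_t$. Let $\mathcal F_k$ be the set of densities (1). Since $\sum_tB_t=1$, each of them equals $\mathcal Bv$ for some $v$ that is constant on groups.

We write $f\in C^\alpha$ if $f$ is the restriction to $\Delta_d$ of a function with bounded derivatives up to order $\lceil\alpha\rceil-1$, those of highest order being Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$. The Hellinger distance is $H(p,f)=\|\sqrt p-\sqrt f\|_2$. The letters $c$ and $C$ denote positive constants that do not depend on $k$ or $n$ and may change between occurrences.

The first theorem applies to arbitrary cut points and to weights of either sign.

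**Theorem 1.** *Let $f\in C^\alpha$, $\alpha>1$, be nonconstant. There are $c,C>0$ such that the following holds for all large $k$. If $\{0,\dots,k-1\}$ is partitioned into $J\le c\sqrt{k\log k}$ intervals, and $v$ is constant on the $d$-fold products of these intervals, then*

$$\|\mathcal Bv-f\|_1\ge cJ^{-1}\exp(-CJ^2/k).$$

From now on, $k$ ranges over an infinite set $\mathbb K\subset\mathbb N$ whose consecutive elements have bounded ratios. In the *cubic model* with exponent $\gamma\in[0,1/2]$, each $k\in\mathbb K$ has a divisor $m=m_k\asymp k^\gamma$, with $m\ge3$ for large $k$, and the groups are

$$I=s+\{0,\dots,m-1\}^d,\qquad s\in m\mathbb N_0^d\cap T_k .$$

One may take $m=3\lceil j^{\gamma/(1-\gamma)}\rceil$ and $k=jm$, $j\in\mathbb N$. The model of Barrientos et al. (2017) is the case $k=m^2$. Set

$$\alpha_*=3-4\gamma,\qquad R_k=\begin{cases}\sqrt{k\log k},&\gamma<1/2,\\ \sqrt k,&\gamma=1/2.\end{cases}$$

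The lower bounds use the following condition.

**(N)** If $\gamma=1/2$, then $f$ is nonconstant. If $\gamma<1/2$, then, for some $i\in\{1,\dots,d\}$, the derivative $\partial_if$ is not identically zero on the face $y_i=0$.

**Theorem 2.** *Let $f\in C^\alpha$, $\alpha>0$, be a strictly positive density on $\Delta_d$. In the cubic model, for all large $k$,*

$$\inf_{u\in\mathcal F_k}H(u,f)\le C\big(R_k^{-\alpha}+k^{-\alpha_*/2}\big).$$

*If $\alpha>1$ and (N) holds, then also $\inf_{u\in\mathcal F_k}H(u,f)\ge ck^{-\alpha_*/2}$ for all large $k$.*

The exponent has a simple interpretation. At distance $x$ from a face, the multinomial distribution spreads over about $\sqrt{kx}$ indices in the transverse direction. The steps between groups therefore remain visible in a layer of width $m^2/k$. They have height $m/k$, which suggests an $L_2$ error of $m^2k^{-3/2}\asymp k^{-\alpha_*/2}$. The theorem shows that no choice of weights reduces this order.

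To define the prior $\Pi$, let $G\sim DP(MG_0)$ and $k\sim\rho$ be independent, and assume the following.

**(P)** $M>0$, the measure $G_0$ has a density bounded away from zero on $\Delta_d^0$, and $c\exp(-\beta_1k^{d/2})\le\rho(k)\le C\exp(-\beta_2k^{1/2})$ on $\mathbb K$, for some $\beta_1,\beta_2>0$.

This includes the priors on $k$ used by Barrientos et al. (2017).

**Theorem 3.** *Let $\mathbf y_1,\dots,\mathbf y_n$ be i.i.d. from a strictly positive density $f\in C^\alpha$. Consider the cubic model under (P), and put*

$$\epsilon_n=\begin{cases}(\log n/n)^{\alpha/(2\alpha+d)},&\alpha<\alpha_*,\\[2pt] (\log n/n)^{1/(2+d)},&\alpha\ge\alpha_*,\ \gamma=1/2,\\[2pt] \{(\log n)^{1+d/2}/n\}^{\alpha_*/(2\alpha_*+d)},&\alpha\ge\alpha_*,\ \gamma<1/2.\end{cases}$$

*Then, for some $C$,*

$$\Pi\{H(b_{k,G},f)\le C\epsilon_n\mid\mathbf y_1,\dots,\mathbf y_n\}\to1\quad\text{in probability}.\tag{2}$$

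*Suppose further that $\alpha>1$, $\alpha\ge\alpha_*$, (N) holds, and $f\notin\bigcup_k\mathcal F_k$. Then, for some $c>0$,*

$$\Pi\{c\epsilon_n\le H(b_{k,G},f)\le C\epsilon_n\mid\mathbf y_1,\dots,\mathbf y_n\}\to1\quad\text{in probability}.$$

The assumption $f\notin\bigcup_k\mathcal F_k$ holds whenever $f$ is not a polynomial. For $\gamma=1/2$ and $\alpha\le1$, expression (2) lowers the power of $\log n$ in the bound of Barrientos et al. (2017).

We do not use Theorem 1 of that paper, which asserts uniform convergence of $b_{k,P}$ to the density of $P$. It needs a correction at the face $y_0=0$, where the simplex cuts through the cells. For $d=2$, $m=\sqrt k$ and uniform $P$, direct calculation gives $b_{k,P}=1+k^{-1/2}$ on that face, whereas the density equals 2. Lemma 4 below provides suitable weights.

Finally, we define the *graded model*. For a number $\lambda=\lambda_k\ge1$, divide $\mathbb N_0$ into blocks $[a_j,a_{j+1})$, where

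$$a_0=0,\qquad a_{j+1}=a_j+1+\big\lfloor\sqrt{a_j/\lambda}\big\rfloor .$$

Two indices $t,t'\in T_k$ belong to the same group if $t_i$ and $t_i'$ lie in the same block for every $i=0,\dots,d$. This grouping is symmetric in the $d+1$ parts of the composition.

**Theorem 4.** *The graded model has $O\{(\lambda_kk)^{d/2}\}$ groups. For every $\alpha>0$ there is $A=A(\alpha,d)$ such that, if $\lambda_k\ge A\log k$ for large $k$, then every strictly positive density $f\in C^\alpha$ satisfies*

$$\inf_{u\in\mathcal F_k}\|u-f\|_\infty=O\{(k\log k)^{-\alpha/2}\}.$$

*Moreover, under (P) and i.i.d. sampling from $f$, expression (2) holds with $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+d)}$.*

Thus any choice with $\lambda_k/\log k\to\infty$ adapts to all regularities. For $d=1$, Theorems 1 and 4 together identify how many consecutive groups are needed. Given $\alpha>1$, a constant multiple of $\sqrt{k\log k}$ groups achieves error $O(k^{-\alpha/2})$. With $o(\sqrt{k\log k})$ groups, however they are placed, the error at a nonconstant $f\in C^\alpha$ is at least $k^{-1/2-o(1)}$.

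## 3 Proofs

### 3.1 Auxiliary results

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\Delta_d)$, and let $\mathcal P_L$ be the space of polynomials of total degree at most $L$. Define

$$\mathcal D\phi=\sum_{t\in T_k}\langle\phi,D_t\rangle B_t,\qquad \mathcal L=-\sum_{0\le i<j\le d}\partial_{ij}\,y_iy_j\,\partial_{ij},$$

where $\partial_{ij}$ is differentiation along the edge vector joining vertices $i$ and $j$. We use the following known fact (Derriennic, 1985; Berens et al., 1992). On the orthogonal complement of $\mathcal P_{l-1}$ in $\mathcal P_l$, the operator $\mathcal L$ is multiplication by $l(l+d)$, and the Durrmeyer operator $\mathcal D$ is multiplication by

$$\mu_l=\prod_{i=0}^{l-1}\frac{k-1-i}{k+d+i}.$$

**Lemma 1.** *There are $c,C>0$ such that, for large $k$ and $1\le L\le ck$, the following statements hold.*

*(i) If $P\in\mathcal P_L$, then $\|\mathcal D^{-1}P-P\|_\infty\le(e^{CL^2/k}-1)\|P\|_\infty$, the inverse being taken in $\mathcal P_L$.*

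*(ii) If $W\in\mathcal P_L$, there is a polynomial $\phi$ with $\langle\phi,D_t\rangle=W(t/k)$ for all $t\in T_k$ and $\|\phi\|_\infty\le e^{CL^2/k}\max_{t\in T_k}|W(t/k)|$.*

*(iii) Every convex combination of the $D_t$ is within $L_2$ distance $\kappa^{1/2}e^{-L^2/(6k)}$ of $\mathcal P_L$.*

*Proof.* A telescoping product gives $\mu_l=\prod_{j\ge k}[1-l(l+d)/\{j(j+d)\}]$ for $l<k$. Hence, on $\mathcal P_L$,

$$\mathcal D=\prod_{j\ge k}\Big(\mathrm{Id}-\frac{\mathcal L}{j(j+d)}\Big).$$

On a maximal segment parallel to the corresponding edge and parametrized by $[0,1]$, each summand of $\mathcal L$ becomes $-\partial_xx(1-x)\partial_x$. The inequalities of Bernstein and Markov therefore give $\|\mathcal LP\|_\infty\le CL^2\|P\|_\infty$. Inverting each factor by its Neumann series proves (i).

For (ii), the multinomial moment formulas show that $P=\sum_tW(t/k)B_t$ belongs to $\mathcal P_L$. Take $\phi=\mathcal D^{-1}P$ and use the linear independence of the $B_t$.

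For (iii), let $\phi\perp\mathcal P_L$ and $\|\phi\|_2=1$. For $t\in T_k$,

$$\langle\phi,D_t\rangle^2\le\kappa\langle\mathcal D\phi,\phi\rangle\le\kappa\mu_L\le\kappa e^{-L^2/(3k)}.$$

The result follows by duality and convexity, since the uniform density is the average of the $D_t$, $t\in T_k$. ∎

Write $f_k=\sum_tf(t/k)B_t$. Taylor expansion, together with the first two multinomial and Dirichlet moments, gives, for $f\in C^\alpha$,

$$\|f_k-f\|_\infty+\max_{t\in T_k}|\langle f,D_t\rangle-f(t/k)|\le Ck^{-(\alpha\wedge2)/2}.\tag{3}$$

**Lemma 2.** *Let $f\in C^\alpha$ and $\eta>0$. For large $k$ there is an array $v$ such that*

$$\|\mathcal Bv-f\|_\infty\le C(k\log k)^{-\alpha/2},\qquad\max_{t\in T_k}|v_t-f(t/k)|\le C(k^{-1}+k^{\eta-\alpha/2}).$$

*Proof.* By Jackson's theorem, there are $P_j\in\mathcal P_{2^j}$ with $\|P_j-f\|_\infty\le C2^{-j\alpha}$. For a small $\tau>0$, let $l$ be the largest integer with $2^l\le\tau\sqrt{k\log k}$. Put $v_t=\langle\mathcal D^{-1}P_l,D_t\rangle$, so that $\mathcal Bv=P_l$. Applying Lemma 1(i) to $P_0$ and to the differences $P_j-P_{j-1}$, we get

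$$\|\mathcal D^{-1}P_l-P_l\|_\infty\le C\sum_{j=0}^l2^{-j\alpha}(e^{C4^j/k}-1)\le C\big(k^{-1}+k^{-\alpha/2}\log k+k^{C\tau^2-\alpha/2}\big),$$

where the sum was split at $4^j=k$. Choose $\tau$ with $C\tau^2\le\eta$ and use (3). ∎

**Lemma 3.** *For every finite $Z\subset[0,1]^p$ and every $L\in\mathbb N$, there is a polynomial $Q$, of degree at most $L$ in each variable, that vanishes on $Z$ and satisfies, on $[0,1]^p$,*

$$0\le Q\le1,\qquad|\nabla Q|\le CL,\qquad\int(1-Q)\le C|Z|L^{-p}.$$

*Here $C$ depends only on $p$.*

*Proof.* Let $Z'$ consist of the at most $2^p|Z|$ points $\theta\in[-\pi,\pi]^p$ with $(2\cos\theta_i)_{i\le p}\in Z$. Consider the trigonometric polynomials with frequencies in $\{0,\dots,L\}^p$ that vanish on $Z'$. Take an orthonormal basis $(e_j)$ of this space for the uniform probability measure, and put $S=(L+1)^{-p}\sum_j|e_j|^2$. Completing the basis shows that $0\le S\le1$. Counting dimensions shows that $S$ has mean at least $1-|Z'|(L+1)^{-p}$. The average of $S$ over all sign changes of the coordinates has the form $Q(2\cos\theta_1,\dots,2\cos\theta_p)$. Since $0\le Q\le1$ on $[-2,2]^p$, Bernstein's inequality bounds its gradient on $[0,1]^p$. ∎

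**Lemma 4.** *In either model, let $v$ be constant on groups and bounded between two fixed positive constants. Then $\mathcal Bv/\int\mathcal Bv\in\mathcal F_k$ for large $k$.*

*Proof.* Normalize so that $\int\mathcal Bv=1$. Let $v_I$ be the value of $v$ on $I$, and put

$$o_I=|I\setminus T_k|,\qquad\tau=\frac{\sum_Io_Iv_I}{|T_k|+\sum_Io_I},\qquad w_I=\frac{|I|(v_I-\tau)}\kappa .$$

In the graded model $\tau=0$. In the cubic model $\sum_Io_I\le Cmk^{d-1}$, so $\tau\to0$. Hence $w_I\ge0$ for large $k$, and

$$\sum_Iw_Ig_I=\mathcal Bv-\tau+|T_k|^{-1}\sum_Io_I(v_I-\tau)=\mathcal Bv .$$

Integration gives $\sum_Iw_I=1$. Every $A_I$ meets $\Delta_d^0$, so some $G$ has these weights. ∎

### 3.2 Proof of Theorem 1

We may assume that $\alpha\le2$ and $\partial_1f\not\equiv0$. By the Weierstrass theorem, there is a polynomial $U$, divisible by $y_0y_1$, with $\langle U,\partial_1f\rangle=1$. Apply Lemma 3 with $p=1$ to the left endpoints of the $J$ intervals, divided by $k$. If $L$ is a sufficiently large fixed multiple of $J$, then $\Psi(y)=U(y)Q(y_1)$ satisfies $\langle\Psi,\partial_1f\rangle\ge3/4$.

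Let $\mathbf e_1$ be the first coordinate vector and put $W(y)=k\{\Psi(y)-\Psi(y+\mathbf e_1/k)\}$. Then $|W(t/k)|\le CJ$ on $T_k$. Lemma 1(ii) gives $\phi$ with

$$\langle\phi,D_t\rangle=W(t/k),\qquad\|\phi\|_\infty\le CJe^{CJ^2/k}.$$

Fix $t_2,\dots,t_d$. The partition divides the admissible values of $t_1$ into runs on which $v$ is constant. The sum of $W(t/k)$ over each run telescopes to zero, because $\Psi$ vanishes at the cut points and on $y_0=0$. Therefore $\langle\phi,\mathcal Bv\rangle=0$. On the other hand, summation by parts gives

$$\langle\phi,f_k\rangle=\frac1\kappa\sum_{t\in T_k,\ t_1\ge1}\Psi\Big(\frac tk\Big)\,k\Big\{f\Big(\frac tk\Big)-f\Big(\frac{t-\mathbf e_1}k\Big)\Big\}=\langle\Psi,\partial_1f\rangle+O(J/k+k^{1-\alpha}),$$

which is at least $1/2$ for large $k$. Thus $\|\mathcal Bv-f_k\|_1\ge cJ^{-1}e^{-CJ^2/k}$. If $J\le c'\sqrt{k\log k}$ with $Cc'^2<(\alpha-1)/2$, this bound is of larger order than $k^{-\alpha/2}$. Expression (3) completes the proof.

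### 3.3 Proof of Theorem 2

*Upper bound.* Put $\delta_k=R_k^{-\alpha}+k^{-\alpha_*/2}$. We prove the stronger statement that, for large $k$, there is $u_k$ with

$$u_k\in\mathcal F_k,\qquad u_k\ge c,\qquad\|u_k-f\|_2\le C\delta_k.\tag{4}$$

Let $\bar v_t=f(s/k)$, where $s$ is the lowest corner of the cube containing $t$. If $\gamma=1/2$, then $\|\mathcal B\bar v-f\|_\infty\le Ck^{-(\alpha\wedge1)/2}$ by (3), and Lemma 4 gives (4).

Suppose that $\gamma<1/2$. Take $v$ from Lemma 2 with $\eta<\min(\alpha/2,1/2-\gamma)$. Set $e=v-\bar v$ on $T_k$ and $e=0$ elsewhere in $\mathbb Z^d$. Then

$$\|e\|_\infty\le C\{(m/k)^{\alpha\wedge1}+k^{\eta-\alpha/2}\}\to0 .$$

We replace $e$ by an array that is constant on cubes. For $s\in\mathbb Z$, let $\bar s$ be the midpoint of the block $\{jm,\dots,jm+m-1\}$ containing $s$, and define

$$K(s,t)=m^{-1}(1-|t-\bar s|/m)_+,\qquad s,t\in\mathbb Z.$$

This kernel vanishes for $|s-t|\ge2m$, its row and column sums equal one, and $\sum_ssK(s,t)=t$. Let $S_i$ apply the map $z\mapsto\sum_tK(\cdot,t)z_t$ in coordinate $i$. The array $\tilde e=S_1\cdots S_de$ is constant on cubes, and $\|\tilde e\|_\infty\le\|e\|_\infty$.

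Let $X$ be multinomial with parameters $k-1$ and an interior point $y$, so that $\mathcal Bz(y)=E(z_X)$. Given the coordinates other than $X_0$ and $X_i$, the variable $X_i$ is binomial with parameters $\nu=X_0+X_i$ and $p=y_i/(y_0+y_i)$. Denote its mass function by $F$, and the $q$th forward difference of $F$ by $F^{[q]}$. Discrete Taylor expansion gives

$$\sum_t\Big|\sum_sK(s,t)F(s)-F(t)\Big|\le Cm^2\sum_t|F^{[2]}(t)|\le\frac{Cm^2}{(\nu+1)p(1-p)}.$$

The last inequality is trivial for $\nu\le1$. Otherwise, write $F$ as a convolution of two binomial mass functions with at least $\nu/3$ trials each. By unimodality, the first difference of each factor has $\ell_1$ norm equal to twice its maximum, which is at most $C\{\nu p(1-p)\}^{-1/2}$.

Since $E(\nu+1)^{-1}\le1/\{k(y_0+y_i)\}$, every bounded array $z$ satisfies

$$|\mathcal B(S_iz-z)(y)|\le C\|z\|_\infty\min\Big\{1,\frac{m^2}k\Big(\frac1{y_0}+\frac1{y_i}\Big)\Big\}.$$

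The right side has $L_2$ norm at most $C\|z\|_\infty m/\sqrt k$. Telescoping over the coordinates, we obtain

$$\|\mathcal B(\bar v+\tilde e)-f\|_2\le C(k\log k)^{-\alpha/2}+C\|e\|_\infty m/\sqrt k\le C\delta_k .$$

Lemma 4 applies to $\bar v+\tilde e$, and the normalizing constant is $1+O(\delta_k)$. This proves (4).

*Lower bound.* For $\gamma=1/2$, use Theorem 1 with $J=k/m$, and $\|u-f\|_1\le2H(u,f)$.

Suppose that $\gamma<1/2$ and, without loss of generality, that (N) holds with $i=1$. Write $y=(x,(1-x)z)$, with $z\in\Delta_{d-1}$, so that $dy=(1-x)^{d-1}dx\,dz$. Choose a smooth function $w$, compactly supported in the interior of $\Delta_{d-1}$, such that $\int w(z)\partial_1f(0,z)\,dz=1$. For $d=1$, $w$ is a constant and there is no integral over $z$.

Let $u=\mathcal Bv\in\mathcal F_k$. The Bernstein coefficients of $\partial_1u$ are $(k-1)(v_{t+\mathbf e_1}-v_t)$, and they vanish unless $m$ divides $t_1+1$. Hence, for some polynomials $P_a$,

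$$\partial_1u(y)=\sum_{0<a<k,\ m\mid a}x^{a-1}(1-x)^{k-1-a}P_a(z).\tag{5}$$

Put $r=k+d+1$ and $E_\xi(x)=(1-x+\xi x)^{-r}$. For $\operatorname{Re}\xi>0$ and integers $0<a<r$, we have the classical identity

$$\int_0^1x^{a-1}(1-x)^{r-a-1}E_\xi(x)\,dx=\xi^{-a}\,\frac{\Gamma(a)\Gamma(r-a)}{\Gamma(r)}.\tag{6}$$

It follows from the substitution $s=x/(1-x)$ when $\xi>0$, and then by analytic continuation. Define

$$\begin{aligned}\zeta&=(1+m^{-2})\{1+\mathrm i\tan(2\pi/m)\},&\chi&=E_{|\zeta|}-\operatorname{Re}E_\zeta,&&\text{if }m\ge5,\\ \zeta&=(1+m^{-2})\{1+\mathrm i\tan(\pi/m)\},&\chi&=-\operatorname{Im}E_\zeta,&&\text{if }m\in\{3,4\},\end{aligned}$$

and set $\psi(y)=w(z)(1-x)^2\chi(x)$. When $m$ divides $a$, the number $\zeta^{-a}$ equals $|\zeta|^{-a}$ in the first case and is real in the second. Expressions (5) and (6) thus give $\langle\psi,\partial_1u\rangle=0$. Since $\chi(0)=0$, the function $\psi$ vanishes on the boundary of $\Delta_d$. Integration by parts yields

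$$\langle\psi,\partial_1f\rangle=\langle\partial_1\psi,u-f\rangle.\tag{7}$$

For $\xi\in\{\zeta,|\zeta|\}$ we have $\operatorname{Re}\xi\ge1+m^{-2}$ and $|\xi-1|\le C/m$. Consequently,

$$|\chi(x)|\le2e^{-kx/(2m^2)},\qquad|\partial_1\psi(y)|\le C(k/m)e^{-kx/(2m^2)}.\tag{8}$$

Moreover, because $k/m^2\to\infty$,

$$(r-1)\int_0^1E_\xi=\frac{1-\xi^{1-r}}{\xi-1}=\frac1{\xi-1}+o(m^2).$$

For $m\in\{3,4\}$, the number $-\operatorname{Im}(\zeta-1)^{-1}$ is positive. For $m\ge5$, the number $(|\zeta|-1)^{-1}-\operatorname{Re}(\zeta-1)^{-1}$ is positive, since $|\zeta-1|>|\zeta|-1$, and it is asymptotic to $m^2/(1+2\pi^2)$ as $m\to\infty$. In all cases, $\int_0^1\chi\ge cm^2/k$ for large $k$.

The left side of (7) equals $\int_0^1\chi g$, where $g(x)=(1-x)^{d+1}\int w(z)\partial_1f(x,(1-x)z)\,dz$ is continuous and $g(0)=1$. By (8), it equals $\int_0^1\chi+o(m^2/k)$. Also by (8), $\|\partial_1\psi\|_\infty\le Ck/m$ and $\|\partial_1\psi\|_2\le C\sqrt k$. Using

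$$|u-f|\le(\sqrt u-\sqrt f)^2+2\sqrt f\,|\sqrt u-\sqrt f|$$

in (7), we find that

$$cm^2/k\le(k/m)H^2(u,f)+\sqrt k\,H(u,f).$$

Therefore $H(u,f)\ge c\min(m^{3/2}k^{-1},m^2k^{-3/2})\ge ck^{-\alpha_*/2}$.

### 3.4 Proof of Theorem 3

*Prior mass.* Take $u_k$ from (4). We first find a mixture $u_k'=\sum_{h=1}^Jw_hg_{I_h}$, with positive weights, such that $J\le CR_k^d$ and $\|u_k'-u_k\|_\infty\le k^{-\alpha}$.

If $\gamma=1/2$, take $u_k'=u_k$. Otherwise let $L=\lceil C'\sqrt{k\log k}\rceil$. By Carathéodory's theorem, some mixture $u_k'$ of at most $\dim\mathcal P_L+1$ of the $g_I$ has the same orthogonal projection on $\mathcal P_L$ as $u_k$. Lemma 1(iii) and Nikolskii's inequality $\|P\|_\infty\le Ck^d\|P\|_2$, $P\in\mathcal P_k$, give the claim when $C'$ is large.

Write $G=\sum_hp_h\delta_{\theta_h}$, with $p_h=V_h\prod_{j<h}(1-V_j)$, where the $V_h\sim\mathrm{Beta}(1,M)$ and $\theta_h\sim G_0$ are independent (Sethuraman, 1994). For a large constant $B$, consider the event

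$$\theta_h\in A_{I_h},\qquad\Big|V_h-\frac{w_h}{w_h+\dots+w_J}\Big|\le k^{-B},\qquad h=1,\dots,J.$$

Since $G_0(A_I)\ge ck^{-d}$, its probability is at least $\exp(-CJ\log k)$. On this event, $|p_h-w_h|\le Jk^{-B}$ for $h\le J$, and so

$$\|b_{k,G}-u_k'\|_\infty\le2\kappa J^2k^{-B}\le k^{-\alpha}.$$

Thus $b_{k,G}\ge c$ and $\|b_{k,G}-f\|_2\le C\delta_k$. It follows that $\int f\{\log(f/b_{k,G})\}^j\le C\delta_k^2$ for $j=1,2$.

In each of the three cases of the theorem, we can choose $k_n\in\mathbb K$ with

$$\delta_{k_n}\asymp\epsilon_n,\qquad R_{k_n}^d\log n\asymp n\epsilon_n^2 .$$

The lower bound on $\rho(k_n)$ then gives

$$\Pi\Big\{\int f\Big(\log\frac f{b_{k,G}}\Big)^j\le C\epsilon_n^2,\ j=1,2\Big\}\ge\exp(-Cn\epsilon_n^2).\tag{9}$$

We use two standard consequences of (9). First, for a sufficiently large $C_1$, events $\mathcal E_n$ with $\Pi(\mathcal E_n^c)\le\exp(-C_1n\epsilon_n^2)$ have posterior probability tending to one, in probability (Ghosal et al., 2000, Lemma 8.1, and Fubini's theorem). Second, if the densities arising on such events have Hellinger $\epsilon_n$-entropy $O(n\epsilon_n^2)$, then (2) holds (Ghosal, 2001, Theorem 2.1).

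*Upper bound.* Let $J_n=\lceil C_2n\epsilon_n^2/\log n\rceil$ and

$$\mathcal E_n=\Big\{k\le n^2,\ \sum_{h>J_n}p_h\le1/n\Big\}.$$

The variable $-\log\sum_{h>J_n}p_h$ has a gamma distribution with shape $J_n$ and rate $M$. Hence

$$\Pi(\mathcal E_n^c)\le Ce^{-cn}+(eM\log n/J_n)^{J_n}.$$

As $J_n$ exceeds a fixed positive power of $n$, this is at most $\exp(-C_1n\epsilon_n^2)$ if $C_2$ is large.

On $\mathcal E_n$, the density $b_{k,G}$ is within $L_1$ distance $2/n$ of a mixture of at most $J_n$ of the $g_I$. There are at most $n^2$ choices of $k$ and $n^{2dJ_n}$ choices of groups, and the weights have an $\ell_1$ net of radius $1/n$ with at most $(Cn)^{J_n}$ points. The Hellinger entropy at radius $Cn^{-1/2}=o(\epsilon_n)$ is therefore $O(J_n\log n)=O(n\epsilon_n^2)$. This proves (2).

*Lower bound.* We first show that a mixture of few groups cannot be accurate. Precisely, for every $\eta\in(0,1/2)$ there is $\delta>0$ such that, for large $k$,

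$$\|u-f\|_1\ge k^{-\eta}\quad\text{for every mixture }u\text{ of at most }\delta R_k^d\text{ of the }g_I.\tag{10}$$

Let $L=\lfloor\tau R_k\rfloor$, with $\tau>0$ small. Apply Lemma 3 with $p=d$ to the points $s/k$, where $s$ runs over the lowest corners of the cubes used by $u$. Lemma 1(ii) gives $\phi$ with $\langle\phi,D_t\rangle=Q(t/k)$ on $T_k$ and $\|\phi\|_\infty\le k^{C\tau^2}$.

If $I$ is one of these cubes, then $Q(t/k)\le CLm/k\le C\tau$ for $t\in I\cap T_k$. Its corner satisfies $\sum_is_i\le k-m$, so $|I\cap T_k|\ge\binom{m-1+d}d\ge m^d/d!$. The remaining indices carry the uniform density, for which $\langle\phi,d!\rangle=|T_k|^{-1}\sum_tQ(t/k)\le1$. Hence

$$\langle\phi,u\rangle\le1-1/d!+C\tau .$$

On the other hand,

$$\langle\phi,f_k\rangle=\kappa^{-1}\sum_{t\in T_k}f(t/k)Q(t/k)=\int fQ+o(1)\ge1-C\delta\tau^{-d}-o(1).$$

Choosing first $\tau$ and then $\delta$ small, we obtain $\|u-f_k\|_1\ge k^{-\eta/2}/(2\,d!)$. Since $\alpha>1$, expression (3) now gives (10).

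Fix $\eta$ with $2\eta<\alpha_*/(2\alpha_*+d)$. Suppose that $\mathcal E_n$ occurs and that $H(b_{k,G},f)<c_0\epsilon_n$. Each $\mathcal F_k$ is compact and excludes $f$, so $k$ exceeds any given constant once $n$ is large. Since $\epsilon_n\asymp k_n^{-\alpha_*/2}$, Theorem 2 implies that

$$k\ge c\,c_0^{-2/\alpha_*}k_n .$$

Recall that $J_n\asymp R_{k_n}^d$. If $c_0$ is small enough, then $J_n\le\delta R_k^d$. Expression (10) and the bound $k\le n^2$ yield

$$n^{-2\eta}-2/n\le\|b_{k,G}-f\|_1\le2c_0\epsilon_n,$$

which is false for large $n$. Thus the event $\{H(b_{k,G},f)<c_0\epsilon_n\}$ is eventually contained in $\mathcal E_n^c$, and its posterior probability tends to zero.

### 3.5 Proof of Theorem 4

*Number of groups.* For $j\ge1$ we have $a_{j+1}\le3a_j$ and $\sqrt{a_{j+1}}-\sqrt{a_j}\ge1/(3\sqrt\lambda)$. So $O(\sqrt{\lambda k})$ blocks meet $[0,k)$. Their lengths are at most $1+\sqrt{k/\lambda}$, and are of this order for blocks meeting $[(k-1)/(d+1),k)$. Once the blocks of the other $d$ coordinates are specified, the largest of $t_0,\dots,t_d$ can therefore lie in only $O(1)$ blocks. This gives the stated count.

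*A kernel of high order.* Let $q=\lfloor\eta\log k\rfloor$. We will choose first $\eta$ small and then $A$ large; note that $q/\lambda\le\eta/A$. If $t\in\mathbb N_0$ forms a singleton block, set $K(s,t)=\mathbb I(s=t)$.

Otherwise, $t\in[a_j,a_{j+1})$ with $a=a_j\ge\lambda$. Put $h=\sqrt{a/\lambda}$. For large $A$ we have $a_{j+q}\le a(1+2/\lambda)^q\le2a$, so the $q$ blocks in the window $[a_j,a_{j+q})$ have lengths in $[h,3h]$. Let $\ell_0,\dots,\ell_q$ be the Lagrange polynomials for the nodes $a_j,\dots,a_{j+q}$, and set

$$K(s,t)=\sum_{0\le i\le q,\ a_{j+i}>s}\{\ell_i(t+1)-\ell_i(t)\}.$$

As a function of $s$, this is constant on blocks and vanishes outside the window. If $P$ is a polynomial of degree less than $q$, interpolation of its partial sums is exact, and hence $\sum_sK(s,t)P(s)=P(t)$.

On the closed window,

$$|\ell_i|\le\frac{(3qh)^q}{h^q\,i!\,(q-i)!}\le(6e)^q .$$

Markov's inequality then gives $|K(s,t)|\le C^q/h$. Each row and each column of $K$ involves at most $q$ blocks, so the absolute row and column sums are at most $C_0^q$, for an absolute constant $C_0$. If $t<k$, the window has length at most $3qh\le3qk/\lambda\le k/\{4d(d+1)\}$ for large $A$.

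Let $F$ be a binomial mass function with parameters $\nu<k$ and $p$, and suppose that $\nu-t\ge k/\{2(d+1)\}$. We claim that, if $A$ and $k$ are large,

$$\Big|\sum_sK(s,t)F(s)-F(t)\Big|\le k^{-\alpha-2}.\tag{11}$$

There is nothing to prove for a singleton block. Otherwise put $\sigma^2=\nu p(1-p)$ and $\tau=1/\{16e(d+1)\}$.

Suppose first that $\sigma^2\ge\tau a$. Fourier inversion gives

$$\|F^{[q]}\|_\infty\le\sup_{x\ge0}x^qe^{-\sigma^2x^2/2}\le(q/\sigma^2)^{q/2}.$$

By Newton's formula, $F$ differs on the window from a polynomial of degree less than $q$ by at most $(3eh)^q\|F^{[q]}\|_\infty$. The left side of (11) is thus at most $\{Cq/(\tau\lambda)\}^{q/2}\le\{C\eta/(\tau A)\}^{q/2}$.

Suppose next that $\sigma^2<\tau a$. Then one of $\nu p$ and $\nu(1-p)$ is less than $2\tau a$. On the window, both $s$ and $\nu-s$ are at least $a/(4d+4)$. Therefore

$$F(s)\le\min\Big\{\Big(\frac{e\nu p}s\Big)^s,\Big(\frac{e\nu(1-p)}{\nu-s}\Big)^{\nu-s}\Big\}\le2^{-\lambda/(4d+4)},$$

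and the left side of (11) is at most $2C_0^q2^{-\lambda/(4d+4)}$. In both cases (11) follows by taking $A$ large in terms of $\alpha$, $d$ and $\eta$.

*Approximation and posterior rate.* Choose an index $s$ in each group, and let $\bar v=f(s/k)$ on that group. Groups have diameter $O(\sqrt k)$. Lemma 2 therefore provides $v$ such that $e=v-\bar v$ satisfies

$$\|\mathcal Bv-f\|_\infty\le C(k\log k)^{-\alpha/2},\qquad\|e\|_\infty\le Ck^{-(\alpha\wedge1)/4}.$$

Fix $\eta$, depending only on $\alpha$ and $d$, so that $C_0^{dq}k^{-(\alpha\wedge1)/4}\to0$. Split $e=\sum_{i=0}^de^{(i)}$ according to which of $t_0,\dots,t_d$ is largest, breaking ties by the smallest index.

Extend $e^{(0)}$ by zero to $\mathbb N_0^d$, and put $\tilde e^{(0)}=S_1\cdots S_de^{(0)}$, where $S_i$ now applies the present kernel in coordinate $i$. This array depends only on the blocks of $t_1,\dots,t_d$, so it is constant on groups. All the intermediate arrays are bounded by $C_0^{dq}\|e\|_\infty=o(1)$. By the bound on the length of the windows, they are supported where $t_0\ge k/\{2(d+1)\}$. Conditioning the multinomial vector as in Section 3.3, and summing (11) over at most $k$ values of $t$, we get

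$$\|\mathcal B(\tilde e^{(0)}-e^{(0)})\|_\infty\le Ck^{-\alpha-1}.$$

By symmetry, the same construction applies to each $e^{(i)}$. The array $\bar v+\sum_i\tilde e^{(i)}$ satisfies the assumptions of Lemma 4 for large $k$. After normalization, it gives $u_k\in\mathcal F_k$ with $\|u_k-f\|_\infty\le C(k\log k)^{-\alpha/2}$.

In particular, (4) holds with $R_k=\sqrt{k\log k}$ and $\delta_k=R_k^{-\alpha}$. For this $R_k$, the prior mass and upper bound arguments of Section 3.4 use only (4), the inequality $G_0(A_I)\ge ck^{-d}$, and the fact that there are at most $k^d$ groups. They therefore give (2) with $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+d)}$.

## References

BARRIENTOS, A. F., JARA, A. & QUINTANA, F. A. (2015). Bayesian density estimation for compositional data using random Bernstein polynomials. *Journal of Statistical Planning and Inference* 166 116–125.

BARRIENTOS, A. F., JARA, A. & WEHRHAHN, C. (2017). Posterior convergence rate of a class of Dirichlet process mixture model for compositional data. *Statistics & Probability Letters* 120 45–51. (Statements are quoted from the manuscript of September 6, 2016.)

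BERENS, H., SCHMID, H. J. & XU, Y. (1992). Bernstein–Durrmeyer polynomials on a simplex. *Journal of Approximation Theory* 68 247–261.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* 2 1281–1299.

DERRIENNIC, M.-M. (1985). On multivariate approximation by Bernstein-type polynomials. *Journal of Approximation Theory* 45 155–166.

GHOSAL, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *The Annals of Statistics* 29 1264–1280.

GHOSAL, S., GHOSH, J. K. & VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics* 28 500–531.

GHOSAL, S. & VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics* 29 1233–1263.

KRUIJER, W. & VAN DER VAART, A. W. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *Journal of Statistical Planning and Inference* 138 1981–1992.

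LORENTZ, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Mathematische Annalen* 151 239–251.

PETRONE, S. (1999). Random Bernstein polynomials. *Scandinavian Journal of Statistics* 26 373–393.

ROUSSEAU, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *The Annals of Statistics* 38 146–180.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica* 4 639–650.

SHEN, W., TOKDAR, S. T. & GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100 623–640.

VINAYAK, R. K., KONG, W., VALIANT, G. & KAKADE, S. (2019). Maximum likelihood estimation for learning populations of parameters. In *Proceedings of the 36th International Conference on Machine Learning*, 6448–6457.
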